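# *Concordia*: Multi-Resource Fair Queuing of LLM Agents with Order-Optimal Delay for Small Tasks of Known Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair queuing lets an LLM server finish every agent within a constant delay of idealized fair sharing, provided that there is one resource and that waiting tasks always keep it full. Real servers are limited by both memory and compute, and a task's memory grows as it runs. We determine the best delay in this setting up to a constant factor, for agents made of small parallel tasks whose lengths are known and at most $D$ rounds.

We first show that dominant-resource fair sharing of $r$ resources can be converted online into a stream of whole tasks. No task is released late, and cumulative demand is off by only $O(r^2)$ maximum task costs, however many agents are active. On this basis we design *Concordia*, a deterministic scheduler that never preempts a task. If all resources but one have spare fraction $\varepsilon\le1$, and each has a further allowance that vanishes with the task size, it delays no agent by more than $O(D/\varepsilon)$ rounds. Conversely, if two resources have spare fraction at most $\varepsilon$, delay $\Omega(D/\varepsilon)$ is unavoidable, even offline and with free swapping. The optimal delay is therefore set by the *second*-tightest resource.

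## 1 Introduction

LLM agents often launch many inference tasks in parallel, and they share GPU servers with other agents. Their users want to finish about as early as they would with an equal share of the server. Yang et al. (2025) pursue this goal with *Justitia*, which prices an agent by its KV-cache token-time and serves agents in the order in which idealized fair sharing would finish them. They bound the resulting delay independently of the number of agents.

That bound rests on two simplifications: memory is the only resource, and memory is full whenever a task is waiting. With a second resource, serving agents in their fair completion order can cause a delay linear in the number of agents. Moreover, a cache that is full of growing tasks soon overflows unless their start times were chosen with care. This leaves a basic question: **how closely can any scheduler follow fair sharing on a server with several resources and growing tasks?**

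Our insight is to separate the choice of tasks from the choice of their start times. Both choices are non-trivial. The first must balance all resources and meet every fair deadline, without knowing future arrivals. The second must change the task mix without wasting capacity, because at full load any recurring waste builds up into unbounded delay.

In this paper we propose *Concordia*, which makes both choices online and deterministically. We assume that each agent's tasks are ready on arrival, have known resource profiles, and last at most $D$ rounds. We prove three results.

1. **Fair queuing for any number of resources (Theorem 4.1).** Each task can be released whole, between its start and its finish under dominant-resource fair sharing. The released demand stays within $O(r^2)$ maximum task costs of the fluid demand. For multi-resource packet processing, this extends the Parekh–Gallager theorem: the delay does not depend on the number of flows (Corollary 5.5).
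2. **Delay $O(D/\varepsilon)$ without preemption (Theorem 5.1).** All resources but one need spare fraction $\varepsilon$. The remaining one needs only a rounding allowance, which is given to every resource and is proportional to the size of one task.
3. **A matching lower bound (Theorem 5.2).** If memory and batch size both have spare fraction at most $\varepsilon$, delay $\Omega(D/\varepsilon)$ is necessary for arbitrarily small tasks. At $\varepsilon=0$, no finite bound holds.

For small tasks of known length, these results say when memory-centric accounting is justified. The delay is $O(D)$ if the other resources have a constant fraction to spare, and it diverges as a second resource becomes tight.

## 2 Background

### 2.1 Task-parallel Agents on a Multi-resource Server

**Tasks and resources.** Round $\tau$ is the time interval $[\tau,\tau+1)$. There are $r$ resources, each normalized to a nominal capacity of 1. Task $j$ has a length $d_j\le D$ and a *profile* $g_j(x)\in\mathbb R_{\ge0}^r$, which is zero outside $x=0,\dots,d_j-1$. If the task starts in round $t$, it uses $g_j(\tau-t)$ in round $\tau$ and completes at time $t+d_j$. Every task uses a positive total amount of every resource.

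For example, a task with a prompt of $p$ tokens uses $(p+x+1)/M$ of a KV cache of $M$ tokens. It also uses $1/B$ of a batch of $B$ sequences.

A task is **$\delta$-small** if each coordinate of $g_j$ has total variation at most $2\delta$ over $\mathbb Z$. Such a task never uses more than $\delta$ of a resource. Any profile that is unimodal with peak at most $\delta$ in each coordinate qualifies.

**Agents and the objective.** An agent is a finite list of tasks with no precedence constraints. Its tasks and their profiles are revealed when it arrives. An input is an arbitrary finite sequence of agents. The *delay* of an agent is its completion time minus its completion time under idealized fair sharing of the nominal capacities (Sec. 4.1). We seek the smallest delay that can be guaranteed to every agent.

### 2.2 Related Works and Their Limitations

On one link, fair queuing (Demers et al., 1989) finishes every packet within one maximum packet time of Generalized Processor Sharing, or GPS (Parekh & Gallager, 1993). Serving in GPS completion order was later applied to web requests (Friedman & Henderson, 2003), cluster jobs (Chen et al., 2017) and LLM agents (Yang et al., 2025). These arguments treat work as a scalar, so that service given to one job can be exchanged for service given to another.

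For several resources, the standard fairness notion is Dominant Resource Fairness (Ghodsi et al., 2011). Ghodsi et al. (2012) developed a packet scheduler for it, and Wang et al. (2013) formulated the fluid model, DRGPS. Their fairness guarantees compare the service received by different flows. We know of no earlier bound on lateness relative to DRGPS that is independent of the number of flows.

For growing KV caches, Jaillet et al. (2025) introduced the non-preemptive model that we extend. Feng, Yang and Zhang (2026) showed that staggered starts are asymptotically optimal for identical tasks. Feng, Liu, Yang and Zhang (2026) obtained constant competitive ratios for the total completion time of general tasks. These results concern memory alone and aggregate objectives, so they do not bound the delay of each agent.

## 3 Motivation

### 3.1 Insight

**Fair order or balanced order?** Let $N$ single-task agents arrive together. Half have cost slightly below $(c,c/2)$, and half have cost $(c/2,c)$. Fair sharing runs the two halves together and finishes at about $3Nc/4$. Admission in fair completion order saturates one resource and then the other, and takes about $Nc$ for large $N$. A good order must therefore preserve the *mix* that fair sharing consumes.

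**Changing the mix without waste.** A steady stream of tasks uses a constant amount of memory, even though each task grows. Waste arises when the mix changes.

Let two mixes have memory profiles $a$ and $b$, each normalized to sum to one. Let $\sigma$ be a unit step, and let $*$ denote convolution. Start the old mix at rate $1-\sigma*b$ and the new mix at rate $\sigma*a$. The memory in use is

$$a*(1-\sigma*b)+b*(\sigma*a)=1 .$$

Thus, if each mix fades according to the *other's* profile, memory stays exactly full. We use this identity for one resource and protect the others by slowing the transition.

### 3.2 Challenges

First, balancing the present can damage the future. The tasks released now may be the only ones that could have balanced the demand shortly before a later deadline. Releasing each task at an independent random time is correct on average, but leaves errors of order $\sqrt N$.

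Second, the identity above describes divisible tasks and a single transition. We need whole tasks and an endless sequence of transitions, with errors that do not accumulate.

## 4 Solution

We define costs and the fair reference in Sec. 4.1. Sec. 4.2 describes how tasks are released to an admission stage, and Sec. 4.3 describes how that stage starts them. Throughout, $\|\cdot\|$ is the maximum norm.

### 4.1 Multi-Resource Cost Modeling

The *cost*, *dominant cost* and *direction* of task $j$ are

$$w_j=\sum_x g_j(x),\qquad \ell_j=\|w_j\|,\qquad u_j=w_j/\ell_j .$$

The memory coordinate of $w_j$ is the normalized KV token-time of Yang et al. Let $c_{\max}=\max_j\ell_j$. For $\delta$-small tasks, $c_{\max}\le\delta D$.

DRGPS serves each agent's tasks as a fluid, in list order, and gives all active agents the same dominant share. Its virtual time satisfies $V(0)=0$ and

$$V'(t)=1\Big/\Big\|\sum_{j\text{ in service}}u_j\Big\| .$$

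We set $V'(t)=1$ when no agent is active, so that $V$ is strictly increasing.

Task $j$ is in service during a virtual *window* $[s_j,e_j]$ of length $\ell_j$, and consumes $u_j$ per unit of virtual time. The windows of an agent arriving at time $a$ are consecutive and begin at $V(a)$. They are therefore known on arrival. DRGPS uses each resource at rate at most 1 in real time. For $r=1$ it is the GPS reference of *Justitia*.

### 4.2 Balanced Task Release

*Concordia* groups tasks whose windows have similar endpoints, and treats each group in three phases.

- In the **head**, windows are still opening. Tasks are selected online to follow the fluid demand, while a potential function prevents any direction or range of deadlines from being depleted.
- In the **tail**, windows are closing. This phase is planned when the head ends, by running the same procedure backward in time.
- In the **middle**, all windows are open. The remaining tasks are released in a balanced order.

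Appendix A specifies the procedure and proves the following guarantee.

**Theorem 4.1 (Balanced release).** *There are an absolute constant $K$ and a deterministic online algorithm with the following property. Consider finitely many tasks with windows $[s_j,e_j]$ of lengths $\ell_j\in(0,c_{\max}]$ and directions $u_j\in\mathbb R^r$, $\|u_j\|\le1$. Each task is revealed by time $s_j$. The algorithm releases task $j$ at a time $v_j\in[s_j,e_j]$, and for every $v$,*

$$\Big\|\sum_{j:\,v_j\le v}\ell_ju_j-\sum_j\big|[s_j,e_j]\cap(-\infty,v]\big|\,u_j\Big\|\le Kr^2c_{\max}.$$

In real time, task $j$ is released at $t_j=V^{-1}(v_j)$. This is no earlier than its arrival and no later than its DRGPS completion. Let $E\ge Kr^2c_{\max}$. Applying the theorem at both ends of a real-time interval $I$ gives

$$\Big\|\sum_{j:\,t_j\in I}w_j\Big\|\le |I|+2E. \tag{1}$$

### 4.3 Overlapped Admission

Fix $\varepsilon\in(0,2]$, and let resource 1 be the resource that gets no spare fraction. Set

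$$T=\lceil4D/\varepsilon\rceil\ge2D,\qquad E=Kr^2\delta D,\qquad \rho=1+2E/T .$$

For $i\in\mathbb Z$, *block* $i$ consists of the tasks released in $[iT,(i+1)T)$. Let $G_i$ be the sum of their profiles. By (1), each coordinate of $G_i$ has total mass at most $\rho T$. Add dummy mass to $G_i^1(0)$ so that the first coordinate has mass exactly $\rho T$.

To describe the plan, we use the following independent random variables. The algorithm uses only their distributions.

- $X_i\in\{0,\dots,D-1\}$ has distribution $G_i^1/(\rho T)$.
- $Y$ is uniform on $\{0,\dots,T-1\}$.
- $Z_i\in\{\lfloor a_i\rfloor,\lceil a_i\rceil\}$ has mean $a_i=b_i-\mathbb EX_{i-1}-\mathbb EX_i$, where $b_i=(i+2)T+2D$.

The *fractional plan* starts the fraction

$$\mu_i(t)=\frac1T\Pr\big[Z_i+X_{i-1}+Y\le t<Z_{i+1}+X_{i+1}+Y\big] \tag{2}$$

of each task of block $i$ in round $t$. A block thus fades in according to its predecessor's profile, and fades out according to its successor's.

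At time $(i+2)T$, blocks $i-1$, $i$ and $i+1$ are known. *Concordia* computes $\mu_i$, rounds it to one start time per task using Lemma B.2, and runs each task without interruption.

## 5 Evaluation

We evaluate *Concordia* by worst-case analysis. The proofs of the two theorems below are in Appendices B and C.

### 5.1 End-to-end Delay

**Theorem 5.1 (Delay bound).** *Suppose that all tasks are $\delta$-small, have known profiles, and last at most $D$ rounds. Let $\varepsilon\in(0,2]$, $T=\lceil4D/\varepsilon\rceil$ and*

$$\eta=3Kr^2\delta+32\,r\delta\log_2(4T).$$

*Then Concordia uses at most $1+\eta$ of resource 1 and at most $1+\varepsilon+\eta$ of each other resource in every round. It never preempts a task, and every agent has delay at most $4T+4D$.*

The bound does not depend on the number of agents, their total costs, or the length of the input.

### 5.2 Necessity of Spare Capacity

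**Theorem 5.2 (Lower bound).** *Let $D\ge3$, $\delta>0$, $\varepsilon\ge0$ and $\Delta\ge1$ satisfy $72\,\varepsilon\Delta<D$. There are a cache size $M$, a batch size $B$, and an input of $\delta$-small LLM tasks of length at most $D$ with the following property. Every schedule with capacity at most $1+\varepsilon$ in both memory and batch size delays some agent by more than $\Delta$. This holds even for offline schedules that may pause tasks and swap them out at no cost.*

**Corollary 5.3 (Optimal delay).** *Let $r\ge2$ and $D\ge3$. Let the capacities be $1+\varepsilon_1\le\dots\le1+\varepsilon_r$, with $\varepsilon_1>0$ and $\varepsilon_2\le1$. For $\delta$-small tasks with known profiles and all sufficiently small $\delta$, the best guaranteed delay lies between $D/(72\varepsilon_2)$ and $40D/\varepsilon_2$. The same bounds hold offline and with free preemption.*

*Proof.* Apply Theorem 5.1 with $\varepsilon=\varepsilon_2/2$, taking $\delta$ small enough that $\eta\le\varepsilon_1/2$. Then $T\le9D/\varepsilon_2$, which gives the upper bound.

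For the lower bound, apply Theorem 5.2 to resources 1 and 2, and copy each task's batch profile to the other resources. If $D/(72\varepsilon_2)\le1$, use instead a lone task of length $D$, whose delay is at least $(1-\delta)D\ge1$. ∎

### 5.3 Special Cases

**Memory-dominated workloads.** The spare capacity may come from the workload itself.

**Corollary 5.4.** *In Theorem 5.1, let resource 1 be memory. Suppose that each task's cost on every other resource is at most $1/(1+\varepsilon)$ of its memory cost. Then DRGPS coincides with the GPS of Justitia, and capacity $1+\eta$ suffices on every resource. If memory is the only resource, delay $12D$ is attainable.*

*Proof.* Every $u_j$ has memory coordinate 1, so $V'$ is the reciprocal of the number of active agents. Each block has mass at most $\rho T/(1+\varepsilon)$ on each other resource. The proof of Lemma B.1 then bounds its fractional load by $\rho$. For $r=1$, take $\varepsilon=2$. ∎

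Compared with Theorem B.1 of Yang et al., this removes both the full-utilization assumption and the dependence on the largest agent. It also needs no swapping. The price is the allowance $\eta$.

**Packet processing.** Suppose that packets pass through $r$ unit-speed FIFO stages with unbounded buffers. Packet $j$ needs a known time $w_j^k\in(0,c_{\max}]$ at stage $k$. Its DRGPS window opens at the later of its virtual arrival time and the end of its flow's previous window.

**Corollary 5.5.** *If packets enter the first stage at the release times of Theorem 4.1, each leaves the last stage within $2Kr^3c_{\max}$ of its DRGPS completion. No spare capacity is needed.*

*Proof.* Number the packets in release order. Unrolling the FIFO recursion shows that packet $n$ leaves at time

$$\max_{i_0\le i_1\le\dots\le i_r=n}\Big(t_{i_0}+\sum_{k=1}^r\ \sum_{j=i_{k-1}}^{i_k}w_j^k\Big).$$

By (1) with $E=Kr^2c_{\max}$, the $k$th inner sum is at most $t_{i_k}-t_{i_{k-1}}+2E$. The total is at most $t_n+2rE$. ∎

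Theorem 5.2 does not apply here. Buffers let a packet use its resources at different times, whereas a decoding step uses them together.

**Lengths known only in distribution.** Suppose that arrivals and profile distributions are fixed in advance. Suppose also that the profiles are independent, and always $\delta$-small and of length at most $D$. The mean profiles are then $\delta$-small, so *Concordia* can run on them.

The resulting start times are deterministic and meet the delay bound relative to DRGPS on mean costs. Let $Q$ be a resource's capacity in Theorem 5.1. By the Chernoff bound, its actual demand in a given round exceeds $Q+\xi$ with probability at most $\exp(-\xi^2/(\delta(2Q+\xi)))$. We do not analyze recovery from such an overflow.

## 6 Conclusion

For small parallel tasks of known length, the best delay relative to multi-resource fair sharing is $\Theta(D/\varepsilon_2)$, where $\varepsilon_2\le1$ is the spare fraction of the second-tightest resource. *Concordia* attains this online and without preemption. Knowledge of future arrivals and free swapping improve it by at most a constant factor.

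We have not optimized the running time or the constant $K$, and the stated allowance $\eta$ is too large for typical present-day servers. The results do not cover dependencies between tasks, and they do not claim to improve mean completion time over DRGPS.

## References

- Ao, R., Dong, J., Luo, G., Simchi-Levi, D. Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555, 2026.
- Bárány, I., Grinberg, V. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 1981.
- Bennett, J., Zhang, H. WF²Q: Worst-case fair weighted fair queueing. *INFOCOM*, 1996.
- Blue, M., Im, S., Lindermayr, A. Tight worst-case completion-time bounds for dominant resource fairness. arXiv:2611.07905, 2026.
- Bohus, G. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1990.
- Chen, C., Wang, W., Zhang, S., Li, B. Cluster fair queueing: Speeding up data-parallel jobs with delay guarantees. *INFOCOM*, 2017.
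- Demers, A., Keshav, S., Shenker, S. Analysis and simulation of a fair queueing algorithm. *SIGCOMM*, 1989.
- Feng, Y., Liu, S., Yang, Z., Zhang, Y. General non-clairvoyant KV-cache scheduling via regime-aware routing. arXiv:2607.09248, 2026.
- Feng, Y., Yang, Z., Zhang, Y. Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996, 2026.
- Friedman, E., Henderson, S. Fairness and efficiency in web server protocols. *SIGMETRICS*, 2003.
- Ghodsi, A., et al. Dominant resource fairness: Fair allocation of multiple resource types. *NSDI*, 2011.
- Ghodsi, A., Sekar, V., Zaharia, M., Stoica, I. Multi-resource fair queueing for packet processing. *SIGCOMM*, 2012.
- Grinberg, V., Sevastyanov, S. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.
- Jaillet, P., et al. Online scheduling for LLM inference with KV cache constraints. arXiv:2502.07115, 2025.
- Karmarkar, N., Karp, R. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.
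- Li, Z., Wang, S., Si, N. Asymptotic optimality of $c\mu$-rule for LLM inference scheduling under memory constraint. arXiv:2611.04807, 2026.
- Parekh, A., Gallager, R. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. *IEEE/ACM Trans. Netw.*, 1993.
- Raghavan, P. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *JCSS*, 1988.
- Sevastyanov, S. On some geometric methods in scheduling theory: A survey. *Discrete Appl. Math.*, 1994.
- Time asymmetry, clairvoyance, and the fundamental limits of optimal LLM scheduling. arXiv:2612.35423, 2026.
- Wang, W., Liang, B., Li, B. Multi-resource generalized processor sharing for packet processing. *IWQoS*, 2013.
- Yang, M., et al. *Justitia*: Fair and efficient scheduling of task-parallel LLM agents with selective pampering. arXiv:2510.17015, 2025.

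## Appendix A. Release Analysis

**Symbols.** All times in this appendix are virtual. Let $q=r+1$ and $w_j=\ell_ju_j$. For numbers $z_j$ and a set $R$ of tasks, write $z(R)=\sum_{j\in R}z_j$. A *test* is a set of tasks specified by a condition on $(u_j,e_j)$. Tests can therefore be fixed before any task arrives.

### A.1 The Selector

Fix a probability distribution $\pi$ over tests. The selector maintains a selected set $S$, a cumulative *feed* $\varphi_j$ for every task, and a *credit* $z_j\in[0,1]$ for every task. Initially $S$ is empty and all feeds and credits are zero. Define

$$\Phi=\int\Big(1+\frac{z(R)}q\Big)\exp\Big(\frac{|S\cap R|-2\varphi(R)}{2q}\Big)\,d\pi(R).$$

A caller feeds unselected tasks continuously, raising $\varphi_j$ and $z_j$ at equal rates. The selector follows two rules.

1. When $z_j=1$, it adds $j$ to $S$ and sets $z_j=0$.
2. When $\sum_jz_j=q$ and rule 1 does not apply, it replaces $z$ by a vertex that minimizes $\Phi$ over the polytope

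$$\Big\{z'\in[0,1]^{\operatorname{supp}z}:\ \sum_jz'_jw_j=\sum_jz_jw_j,\ \ \sum_jz'_j=q\Big\}.$$

Such a vertex exists because $\Phi$ is affine in $z$. It has at most $q$ fractional coordinates, and its coordinates sum to $q$. Hence some coordinate equals 1 and rule 1 applies next. The rules therefore fire only finitely often, and $\sum_jz_j\le q$ always holds.

**Lemma A.1.** *Only tasks that have been fed are selected. At all times,*

$$\Big\|\sum_{j\in S}w_j-\sum_j\varphi_jw_j\Big\|\le q\max_j\ell_j, \tag{3}$$

$$\int\exp\Big(\frac{|S\cap R|-2\varphi(R)}{2q}\Big)\,d\pi(R)\le1. \tag{4}$$

*Proof.* Rule 2 does not enlarge the support of $z$, which gives the first claim. Every operation preserves the identity $\sum_Sw_j+\sum_jz_jw_j=\sum_j\varphi_jw_j$, which gives (3).

Initially $\Phi=1$, so (4) follows if $\Phi$ never increases.

- Feeding an amount $x$ to $R$ multiplies the first factor by at most $e^{x/q}$ and the second by $e^{-x/q}$.
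- Rule 2 does not increase $\Phi$, since the old $z$ lies in the polytope.
- Selecting $j\in R$ multiplies the integrand by $e^{1/(2q)}\big(1-\frac1{q+z(R)}\big)$. Since $z(R)\le q$, this is at most $e^{1/(2q)}\big(1-\frac1{2q}\big)\le1$. ∎

### A.2 Representing Demand by Unselected Tasks

For each $m\ge1$, fix a $2^{-m-2}$-net of the unit ball of $\ell_1^r$, in the $\ell_1$ metric. By the volume bound, it can be chosen with at most $(1+2^{m+3})^r\le2^{(m+4)r}$ points. Each net point $y$ defines a *level-$m$ test*

$$H=\{j:\langle y,u_j\rangle>\tfrac34\,2^{-m}\}.$$

Let $\nu$ choose level $m$ with probability $2^{-m}$ and then a uniform net point. Every level-$m$ test satisfies

$$\nu(H)\ge2^{-m-(m+4)r}\ge e^{-5mr}. \tag{5}$$

**Lemma A.2.** *Let $S\subseteq A$ be finite sets of tasks, and let $b\ge0$. Suppose that $|S\cap H|\le|A\cap H|/8+mb$ for every $m$ and every level-$m$ test $H$. Then some $h\in[0,2]^{A\setminus S}$ satisfies*

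$$\Big\|\sum_{j\in A}u_j-\sum_{j\in A\setminus S}h_ju_j\Big\|\le4b. \tag{6}$$

*Proof.* By duality, the distance from $\sum_Su_j$ to the convex set $\{\sum_{A\setminus S}\lambda_ju_j:0\le\lambda_j\le1\}$ equals

$$\max_{\|y\|_1\le1}\Big(\sum_S\langle y,u_j\rangle-\sum_{A\setminus S}\langle y,u_j\rangle_+\Big).$$

Fix $y$ and put $\alpha_j=\langle y,u_j\rangle_+\in[0,1]$. The bracket is at most $2\alpha(S)-\alpha(A)$.

Let $H_m$ be the level-$m$ test of a net point nearest to $y$. Then $\alpha_j>2^{-m}$ implies $j\in H_m$, and $j\in H_m$ implies $\alpha_j>2^{-m-1}$. Summing geometric series gives

$$\alpha_j\le\sum_{m\ge1}2^{-m}\mathbf 1[j\in H_m]\le4\alpha_j .$$

Consequently,

$$\alpha(S)\le\sum_m2^{-m}\Big(\frac{|A\cap H_m|}8+mb\Big)\le\frac{\alpha(A)}2+2b .$$

The distance is therefore at most $4b$. Take $h_j=1+\lambda_j$ for a nearest point. ∎

Given $S\subseteq A$, to *feed for $(A,S)$* means the following. Choose $h\in[0,2]^{A\setminus S}$ minimizing the left side of (6), and feed each $j\in A\setminus S$ at rate $h_j/\ell_j$. The rates are recomputed whenever $A$ or $S$ changes. The vector $\sum_j\varphi_jw_j$ then grows at rate $\sum_jh_ju_j$.

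### A.3 One Group

For every integer power of two $L$, divide the line into half-open cells of length $a=L/128$. A *group of scale $L$* consists of the tasks with $\ell_j\in(L/2,L]$ whose $s_j$ lie in one given cell (the *head*) and whose $e_j$ lie in one given cell (the *tail*).

The head and tail of a nonempty group are disjoint. The interval between them, the *middle*, lies in every window of the group. A group's *error* at time $v$ is the vector in Theorem 4.1, restricted to that group.

**Lemma A.3.** *A group of scale $L$ can be released online, within its windows, with error of norm $O(r^2L)$ at all times.*

*Proof.* Feeding across one cell gives any task a total feed of at most

$$2a/\ell_j\le1/32. \tag{7}$$

**Head.** Run a selector with the following test distribution. Draw $H$ from $\nu$. With probability $1/2$, use $H$ itself. Otherwise use $H\cap A^\theta$, where $\theta$ is uniform in the tail and $A^\theta$ is the set of the group's tasks with $e_j\ge\theta$.

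At time $v$ in the head, let $A_v$ be the set of the group's tasks with $s_j\le v$. Feed for $(A_v,S)$, and release each task when it is selected. This is online and respects the windows.

By (4), (5) and (7), every level-$m$ test satisfies

$$|S\cap H|\le2\varphi(H)+2q\ln\frac2{\nu(H)}\le\frac{|A_v\cap H|}{16}+12qrm .$$

Lemma A.2 therefore applies with $b=12qr$. The fluid demand has rate $\sum_{A_v}u_j$. Integrating (6) and using (3), the error throughout the head is at most

$$E_1=qL+48qra .$$

Let $S_1$ and $\varphi$ be the selected set and the feeds at the end of the head. For $\theta$ in the tail, define

$$\Psi(\theta)=\sum_H\nu(H)\exp\Big(\frac{|S_1\cap A^\theta\cap H|-2\varphi(A^\theta\cap H)}{2q}\Big).$$

By (4), the average of $\Psi$ over the tail is at most 2. Each term of the sum is at most $\Psi(\theta)$. Using (5), (7) and $\ln\Psi\le\Psi$, we get for every level-$m$ test

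$$|S_1\cap A^\theta\cap H|\le\frac{|A^\theta\cap H|}{16}+m\big(10qr+2q\Psi(\theta)\big). \tag{8}$$

**Tail.** The whole group is known when the head ends, so the tail can be planned at that moment. Run a fresh selector with distribution $\nu$ and selected set $S_2$, while $\theta$ decreases across the tail. Feed for

$$\big(A^\theta,\ (S_1\cap A^\theta)\cup S_2\big).$$

A task selected at parameter $\theta$ receives the release time $v_j=\theta$. The set $A^\theta$ grows as $\theta$ decreases, so every task fed so far belongs to it. Hence $S_2\subseteq A^\theta$ and $v_j\le e_j$. Tasks in $S_1$ are never fed, so $S_1$ and $S_2$ are disjoint.

By (4), (5) and (7), we have $|S_2\cap H|\le|A^\theta\cap H|/16+10qrm$. Adding (8) shows that Lemma A.2 applies with $b=20qr+2q\Psi(\theta)$.

The fluid demand at $\theta$ has rate $\sum_{A^\theta}u_j$. Integrate (6), use the bound on the average of $\Psi$, and apply (3). On every final segment of the tail, the cost selected and the fluid demand differ by at most

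$$E_2=qL+4a(20qr+4q).$$

All other tasks will be released by the start of the tail, and the group's total cost equals its total fluid demand. Thus $E_2$ bounds the error throughout the tail.

**Middle.** Suppose that $n$ tasks remain, with total cost $W$. Then $W$ differs from the fluid demand of the middle by at most $E_1+E_2$.

We use the Steinitz lemma in the form of Grinberg and Sevastyanov (1980): in any $r$-dimensional normed space, vectors of norm at most 1 that sum to zero can be ordered so that every partial sum has norm at most $r$.

If $n>0$, apply it to the vectors $w_j-W/n$, which have norm at most $2L$. Release the $i$th task when a fraction $i/n$ of the middle has elapsed. At any fraction $\lambda$, the cost released in this phase is within $(2r+1)L$ of $\lambda W$. The same is trivially true if $n=0$.

The fluid demand has constant rate in the middle. The error there is therefore at most $2E_1+E_2+(2r+1)L=O(r^2L)$. ∎

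**Proof of Theorem 4.1.** Run Lemma A.3 separately for every group. A task's group is known when the task is revealed.

A group has zero error before its head and after its tail, and it spans at most 130 cells. At any time, at most $131^2$ groups of each scale therefore have nonzero error. The scales in use are powers of two below $2c_{\max}$, so they sum to at most $4c_{\max}$. The total error is $O(r^2c_{\max})$. ∎

## Appendix B. Delay Analysis

We use the symbols of Sec. 4.3.

**Lemma B.1 (Fractional plan).** *Each $\mu_i$ is a probability distribution supported in $[(i+2)T,\,(i+4)T+3D)$. In every round, the fractional plan uses at most $\rho$ of resource 1 and at most $\rho(1+\varepsilon)$ of each other resource.*

*Proof.* **Total mass.** We have

$$a_{i+1}-a_i=T+\mathbb EX_{i-1}-\mathbb EX_{i+1}\ge D+1 .$$

It follows that, with certainty,

$$Z_i+X_{i-1}<a_i+D\le a_{i+1}-1<Z_{i+1}+X_{i+1}.$$

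The endpoints in (2) are thus always in order, and

$$T\mu_i(t)=\Pr[Z_i+X_{i-1}+Y\le t]-\Pr[Z_{i+1}+X_{i+1}+Y\le t]. \tag{9}$$

The sum of (9) over $t$ is the expected distance between the endpoints. This equals $(b_{i+1}-\mathbb EX_i)-(b_i-\mathbb EX_i)=T$.

**Support.** The claim follows from $b_i-2D\le Z_i\le b_i$, $0\le X_i<D$ and $0\le Y<T$.

**Resource 1.** Let $\Lambda_i(\tau)=\Pr[Z_i+X_{i-1}+X_i+Y\le\tau]$. By (9), the load of block $i$ in round $\tau$, including dummy mass, is

$$\sum_xG_i^1(x)\mu_i(\tau-x)=\rho\sum_x\Pr[X_i=x]\;T\mu_i(\tau-x)=\rho\big(\Lambda_i(\tau)-\Lambda_{i+1}(\tau)\big).$$

The sum over $i\in\mathbb Z$ telescopes to exactly $\rho$.

**Other resources.** For $0\le x<D$, equation (2) gives

$$T\mu_i(\tau-x)\le\Pr\big[\,b_i-2D\le\tau-Y<b_{i+1}+2D\,\big].$$

Each coordinate of $G_i$ has mass at most $\rho T$. The load of block $i$ is therefore at most $\rho$ times this probability.

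The intervals $[b_i-2D,\,b_{i+1}+2D)$ contain $T+4D$ integers each, and they are translates of one another by multiples of $T$. Since $\tau-Y$ is uniform modulo $T$, the probabilities sum to $1+4D/T\le1+\varepsilon$. ∎

**Lemma B.2 (Rounding).** *Suppose that each of finitely many $\delta$-small tasks has a distribution over start times, and that all the corresponding executions lie within $W\ge4$ consecutive rounds. One can choose a start time in the support of each distribution so that no load, on any resource in any round, increases by more than $8r\delta\log_2W$.*

*Proof.* Let $\xi_{jt}$ be the fraction of task $j$ started in round $t$. Call a task *split* if more than one of its variables is positive. Once a variable is zero or a task is unsplit, we keep it fixed.

We repeatedly use the following fact. Take $n$ tasks, the equations $\sum_t\xi_{jt}=1$, and $m$ further linear equations. A vertex of the set of nonnegative solutions has at most $n+m$ positive variables. It therefore has at most $m$ split tasks.

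First move to a vertex that preserves all $rW$ loads. At most $rW$ tasks remain split.

Now suppose that $n\ge4r$ tasks are split. For each resource $k$, give the boundary between rounds $\tau$ and $\tau+1$ the weight

$$\sum_{j\text{ split}}\sum_t\xi_{jt}\,\big|g_j^k(\tau+1-t)-g_j^k(\tau-t)\big| .$$

These weights sum to at most $2\delta n$. From left to right, cut the rounds into maximal segments whose internal boundaries have total weight at most $8r\delta$. Every segment but the last, together with the boundary after it, has weight above $8r\delta$. There are thus at most $1+n/(4r)$ segments for each resource.

For each resource $k$ and each of its segments $I$, preserve the value of

$$\sum_{j\text{ split}}\sum_t\xi_{jt}\max_{\tau\in I}g_j^k(\tau-t), \tag{10}$$

and move to a vertex. At most $r+n/4\le n/2$ tasks remain split.

In any round of $I$, the new load of the affected tasks is at most (10). In turn, (10) exceeds their old load in that round by at most the internal weight of $I$. The step therefore raises each load by at most $8r\delta$.

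After at most $\log_2W-1$ such steps, fewer than $4r$ tasks are split. Start each of them anywhere in its support. This adds at most $4r\delta$ and gives the stated total. ∎

**Proof of Theorem 5.1.** Block $i$ is planned at time $(i+2)T$. By Lemma B.1, none of its tasks starts earlier. The schedule is thus online and starts no task before its arrival.

The block runs within the rounds $[(i+2)T,\,(i+4)T+4D)$, which lie in $[(i+2)T,\,(i+6)T)$. Apply Lemma B.2 to each block with $W=4T$. Each round meets at most four of these intervals, so rounding adds at most $32r\delta\log_2(4T)$ to any load.

Since $T\ge2D$, we have $\rho\le1+Kr^2\delta$. Since $\varepsilon\le2$, we also have $\rho(1+\varepsilon)\le1+\varepsilon+3Kr^2\delta$. Lemma B.1 now gives the capacity bounds.

Finally, a task in block $i$ has $t_j\ge iT$, so it completes by time $t_j+4T+4D$. Its release time $t_j$ is at most the DRGPS completion time of its agent. Taking the maximum over the agent's tasks proves the delay bound. ∎

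## Appendix C. Lower Bound Analysis

**Proof of Theorem 5.2.** Let $d\ge3$ be the largest odd integer not exceeding $D$. Put $m=(d+3)/2$ and $P=\lfloor\Delta\rfloor$. Choose a multiple $B$ of $d$ with $B\ge2/\delta$, and let $M=mB$.

**The input.** There are two kinds of task.

- A *long* task has prompt length 1 and $d$ steps. Step $x\in\{0,\dots,d-1\}$ holds $x+2$ tokens, which averages to $m$. Its cost is $(d/B,\,d/B)$.
- A *short* task has prompt length $m-1$ and one step. Its cost is $(1/B,\,1/B)$.

Both are $\delta$-small. A long agent has $B/d$ long tasks, and a short agent has $B$ short tasks. Each agent therefore has cost $(1,1)$.

The input has $n$ periods of $2P$ rounds, and one agent arrives at the start of every round. Agents are long in the first half of each period and short in the second half. DRGPS completes every agent in exactly one round.

Suppose that a schedule delays every agent by at most $\Delta$. Completion times are integers, so an agent arriving at time $t$ runs only in rounds $t,\dots,t+P$. In particular, every long task runs entirely within the period in which it arrives.

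**Pricing the resources.** Let

$$y(\tau)=\frac{\tau\bmod2P}{P}-1\in[-1,1).$$

In round $\tau$, charge $1+y(\tau)$ per unit of normalized memory and $1-y(\tau)$ per unit of normalized batch capacity. Both prices are nonnegative, so each round collects at most $2(1+\varepsilon)$.

A short agent pays exactly 2, whenever it runs.

Now consider a long task whose steps run in rounds $\tau_0<\dots<\tau_{d-1}$, and charge it nothing while it is paused. Put $\bar x=(d-1)/2$. Step $x$ uses $1/B+(x-\bar x)/(mB)$ of the memory and $1/B$ of the batch. The function $y$ is affine within a period, and $\sum_x(x-\bar x)=0$. The task therefore pays

$$\frac{2d}B+\frac1{mBP}\sum_x\tau_x(x-\bar x).$$

The sequence $\tau_x-x$ is nondecreasing. Chebyshev's sum inequality gives

$$\sum_x\tau_x(x-\bar x)\ge\sum_xx(x-\bar x)=\frac{d(d^2-1)}{12}.$$

Hence a long agent pays at least $2+(d^2-1)/(12mP)$.

**Comparing totals.** Since $(d-1)/(d+3)\ge1/3$, the agents of one period pay at least

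$$4P+\frac{d^2-1}{6(d+3)}\ \ge\ 4P+\frac{d+1}{18}\ \ge\ 4P+\frac D{18}.$$

The whole schedule occupies at most $(2n+1)P$ rounds. Therefore

$$n\Big(4P+\frac D{18}\Big)\le2(1+\varepsilon)(2n+1)P .$$

By assumption $D/18>4\varepsilon P$, so this inequality fails for large $n$. For such $n$, every schedule delays some agent by more than $\Delta$. ∎

## Appendix D. Additional Related Works

**Sources of the techniques.** Holding a task back until its fluid service begins follows Bennett and Zhang (1996). The Steinitz lemma has long been used for offline shop scheduling (Sevastyanov, 1994), and it gives Theorem 4.1 when all windows coincide.

The selector combines the vertex arguments of Grinberg and Sevastyanov (1980) and Bárány and Grinberg (1981) with an exponential estimator in the style of Raghavan (1988). Lemma A.2 is a chaining argument over nets. The halving procedure in Lemma B.2 adapts the methods of Karmarkar and Karp (1982) and Bohus (1990).

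**Other recent work.** Li et al. (2026) smooth admission plans over a growing window to obtain convergence to a fluid policy. The paper *Time Asymmetry, Clairvoyance, and the Fundamental Limits of Optimal LLM Scheduling* (2026) packs growing requests greedily in reversed time and uses planned start times. Ao et al. (2026) study the congestion caused by cache growth and eviction. Blue et al. (2026) bound the completion-time performance of Dominant Resource Fairness itself. Our results complement theirs by showing how closely that fluid policy can be followed with whole, growing tasks.
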